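# How Far Can Noise Restrict Itself? Entropy Production and Mixing Across Strengths of Trace-Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong dissipation can slow the decay of a quantum system by suppressing the Hamiltonian dynamics that spread noise. We ask how much can be gained when the Hamiltonian is fixed and the noise is made $K$ times stronger, for finite-dimensional Lindbladians with Hermitian jump operators. In dimension $d$, the mixing time grows by at most a factor $O(K\log d)$. A non-local Hamiltonian on $n$ dephased qubits attains this bound, so doubling a dephasing rate can multiply the mixing time by order $n$. Our main result is that geometric locality removes the dependence on system size. For a bounded, finite-range Hamiltonian on a $\nu$-dimensional lattice with single-site noise, the entropy produced from any input in time $t$ falls by at most a factor $O(K(1+t+\log(1/\epsilon))^\nu)$, up to an additive error $\epsilon$ per site. The exponent $\nu$ is optimal when the Hamiltonian may depend on time. Consequently, a time-independent lattice system of this kind that mixes in polylogarithmic time at one noise strength does so at every fixed positive strength.

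## 1 Introduction

Coupling a system more strongly to its environment does not always make it lose information faster. Consider the quantum Markov semigroup (QMS) $\Phi_\gamma^t=\exp(-t\mathcal L_\gamma)$ with

$$\mathcal L_\gamma=i[H,\cdot]+\gamma\mathcal S,\qquad \mathcal S=\sum_a[L_a,[L_a,\cdot]],\qquad L_a=L_a^\dagger. \tag{1}$$

We call such a dissipator $\mathcal S$ *trace-symmetric*. Dephasing and depolarizing noise on any subset of qubits are examples. LaRacuente [1] showed that when $H$ is needed to spread the noise, the rate of relative entropy decay has an upper bound inversely proportional to the decay rate of the dissipator alone. He named this effect *self-restricting noise*.

That result says that very strong noise must restrict itself. We ask how far it can do so. For a fixed system, perturbation theory describes the limit $\gamma\to\infty$, but the onset of this limit depends on the system's size. Could a large system forget its input quickly at $\gamma=1$ and only slowly at $\gamma=2$?

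The usual way to compare two semigroups is through their complete modified logarithmic Sobolev inequalities (CMLSIs) [2, 3]. These fail in the setting where self-restriction occurs [1, Proposition 1.1]. We instead compare the total entropy produced along two different trajectories,

$$\Sigma_{\Phi}(\rho):=S_{vn}(\Phi(\rho))-S_{vn}(\rho).$$

For a QMS as in (1), this equals the decrease of relative entropy to the decoherence-free subspace. The input may be entangled with an arbitrary auxiliary system. Below, $\gamma,\gamma'>0$ and $K=\max\{\gamma/\gamma',\gamma'/\gamma\}$.

**Theorem 1.1 (Introduction Version of Theorem 3.3 and Counterexample 4.1).** *For generators (1) in dimension $d$, all $t\ge0$, all inputs $\rho$, and all $\delta\in(0,1)$,*

$$\Sigma_{\Phi_\gamma^t}(\rho)\le 26K\big(2+\ln(d^2/\delta)\big)\Sigma_{\Phi^t_{\gamma'}}(\rho)+\delta,\qquad t_{\rm mix}(\mathcal L_{\gamma'})\le 74K\ln(4d)\,t_{\rm mix}(\mathcal L_\gamma).$$

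*There is an absolute $c>0$ such that, for infinitely many $n$, some time-independent Hamiltonian on $n$ uniformly dephased qubits has $t_{\rm mix}(\mathcal L_K)\ge cKn\,t_{\rm mix}(\mathcal L_1)$ for every $K\ge2$.*

The gain can thus exceed the Zeno factor $K$ by the number of qubits. The Hamiltonian that achieves this is non-local. On a lattice, the number of qubits is replaced by the volume of a light cone.

**Theorem 1.2 (Introduction Version of Theorem 3.7).** *Let $H$ be a finite-range, possibly time-dependent Hamiltonian of local strength $J$ on $n$ sites of $\mathbb Z^\nu$. Let $\mathcal S$ be a sum of single-site, trace-symmetric dissipators. For all $t\ge0$, all inputs $\rho$, and all $\epsilon\in(0,1)$,*

$$\Sigma_{\Phi_\gamma^t}(\rho)\le CK\big(1+Jt+\ln(1/\epsilon)\big)^\nu\big(\Sigma_{\Phi^t_{\gamma'}}(\rho)+\epsilon n\big).$$

*The constant $C$ depends only on $\nu$, the range, and the dimension of a site.*

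The theorem assumes no spectral gap, commutativity, translation invariance, or bound on the noise rates, and any set of sites may be noiseless. Example 4.2 shows that the exponent $\nu$ cannot be lowered. Recall that a family of systems is *rapidly mixing* if its mixing time is polylogarithmic in $n$.

**Corollary 1.3 (Introduction Version of Corollary 3.8).** *Consider a family of time-independent systems as in Theorem 1.2, with $\nu$, $J$, range, and site dimension fixed. If it is rapidly mixing at one fixed $\gamma>0$, then it is rapidly mixing at every fixed $\gamma>0$. If it mixes rapidly to complete mixture, then it still does so after adding any single-site, trace-symmetric noise of bounded rate.*

In this class, self-restriction therefore cannot drive a transition out of rapid mixing at a finite noise strength.

The turnover of mixing time with noise strength is known in particular models, such as dephased quantum walks [4]. General decay estimates without detailed balance come from hypocoercivity [5, 6, 7] and from entropy contraction [1, 8]. Converting a Hilbert-space decay estimate into a mixing time generally costs a factor $\ln d\propto n$, which loses rapid mixing. Montañà-López et al. [9] showed that rapid mixing can be destroyed by adding another rapidly mixing local Lindbladian or a weak local Hamiltonian, and they gave stability criteria for several structured classes. Corollary 1.3 gives stability under large changes of the noise, with no condition on $H$ beyond bounded strength and range. Our counterexample is inspired by the work of Ding and Peres [10] and Hermon and Peres [11] on classical random walks, whose mixing times are sensitive to bounded changes of edge weights. Here, only a single uniform dephasing rate changes.

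## 2 Background and Notations

All systems are finite-dimensional, logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm. The system has dimension $d$. Maps on it extend by the identity to an arbitrary auxiliary system $B$, and no constant depends on $B$.

### 2.1 Comparing Dissipators and Entropies

A trace-symmetric dissipator is positive semidefinite for the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. Inequalities between dissipators refer to this order.

The channel $e^{-\tau\mathcal S}$ is a finite mixture of unitary conjugations [12]. For a single jump operator $L$, it is a Gaussian average of conjugations by $e^{i\theta L}$. The general case follows from Trotter's formula, since finite mixtures of unitary conjugations form a compact convex set closed under composition.

For a unital channel $\Psi$, we use the entropy production $\Sigma_\Psi\ge0$ and its quadratic analog

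$$Q_\Psi(X):=\|X\|_2^2-\|\Psi(X)\|_2^2\ge0.$$

In a Stinespring dilation of $\Psi$, $-\Sigma_\Psi(\rho)$ is the entropy of the environment conditioned on the output and $B$. Strong subadditivity therefore gives

$$\Sigma_\Psi(\Theta(\rho))\le\Sigma_\Psi(\rho)\quad\text{for every channel }\Theta\text{ on }B. \tag{2}$$

Suppose that two states have the same marginal on $B$ and that $\frac12\|\rho-\omega\|_1\le\epsilon\le1$. The Alicki–Fannes–Winter inequality [13, Lemma 2] implies

$$|S_{vn}(\rho)-S_{vn}(\omega)|\le2(1+\ln d)\sqrt\epsilon. \tag{3}$$

### 2.2 Decay to the Decoherence-free Subspace

Let $(\Phi^t)$ be a unital QMS with generator $\mathcal L$. By [1, Lemma 3.6 and Theorem 1.2], it has a trace-symmetric conditional expectation $\mathcal E$ that commutes with $\Phi^t$ and satisfies $\Phi^t(\mathrm{Id}-\mathcal E)\to0$. For every $t>0$, the range of $\mathcal E$ is the multiplicative domain $\{X:Q_{\Phi^t}(X)=0\}$, on which $\Phi^t$ acts by unitary conjugation. Put

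$$F(\rho):=D(\rho\|\mathcal E(\rho))=S_{vn}(\mathcal E(\rho))-S_{vn}(\rho)\le2\ln d.$$

Then

$$\Sigma_{\Phi^t}(\rho)=F(\rho)-F(\Phi^t(\rho)). \tag{4}$$

The quantity $\max_\rho\|\Phi^t(\rho-\mathcal E(\rho))\|_1$ is the induced trace norm of $\Phi^t(\mathrm{Id}-\mathcal E)$ on Hermitian operators. It is non-increasing and submultiplicative in $t$. The *mixing time* $t_{\rm mix}(\mathcal L)$ is the first time at which it is at most $1/4$. Our results hold for any fixed choice of $B$ in this definition, so they cover both the usual and the diamond-norm mixing times.

### 2.3 Lattice Systems

Let $\Lambda\subset\mathbb Z^\nu$ have $n\ge2$ sites, each of dimension $d_0\ge2$, with the $\ell^\infty$ distance. A *lattice Hamiltonian of strength $J$* is a sum $H(s)=\sum_{y\in\Lambda}h_y(s)$. Each term is piecewise continuous in $s$, is supported within distance $r_0$ of $y$, and has $\|h_y(s)\|_\infty\le J$. Constants $C,C_1$ depend only on $\nu,r_0,d_0$, and $C$ may change between occurrences.

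A *kicked evolution* is evolution under such a Hamiltonian, interrupted finitely many times by single-site unitaries. Let $U$ be a kicked evolution of duration at most $t$. Let $U^{(j)}$ keep only the terms and kicks supported within distance $j\ge r_0$ of $y$. For $O$ supported within distance $r_0$ of $y$, the Lieb–Robinson bound [14, Theorem 3.4] gives

$$\|UOU^\dagger-U^{(j)}OU^{(j)\dagger}\|_\infty\le C\|O\|_\infty e^{CJt-j}. \tag{5}$$

The constants do not depend on the kicks. Indeed, passing to the interaction picture of the kicks removes them without changing the support or norm of any $h_y$.

## 3 Main Results and Proofs

We first compare quadratic losses. The energy argument is of the kind used by Haraux [15] to relate damping and observability.

**Lemma 3.1.** *Let $\mathcal S,\mathcal S'$ be trace-symmetric dissipators with $\mathcal S\le K\mathcal S'$ and $\mathcal S'\le K\mathcal S+\Gamma\,\mathrm{Id}$, where $K\ge1$ and $\Gamma\ge0$. Let $\Psi,\Psi'$ be the corresponding evolutions for time $t>0$ with a common time-dependent Hamiltonian, possibly interrupted by common unitary conjugations. Then*

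$$Q_\Psi\le13(K+\Gamma t)\,Q_{\Psi'}.$$

*Proof.* Let $x(s),x'(s)$ be the two trajectories starting from $X$. Put $z=x-x'$, $f=\langle x',\mathcal S'x'\rangle$, and $M=K+\Gamma t$. The unitary parts preserve the 2-norm, so

$$Q_\Psi(X)=2\int_0^t\langle x,\mathcal Sx\rangle\,ds,\qquad Q_{\Psi'}(X)=2\int_0^tf\,ds,$$

$$\tfrac{d}{ds}\|z\|_2^2=-2\langle z,\mathcal Sz\rangle+2\operatorname{Re}\langle z,(\mathcal S'-\mathcal S)x'\rangle.$$

Cauchy–Schwarz for the two positive forms gives

$$2|\langle z,\mathcal Sx'\rangle|\le\tfrac12\langle z,\mathcal Sz\rangle+2Kf,$$

$$2|\langle z,\mathcal S'x'\rangle|\le\tfrac1{2M}\langle z,\mathcal S'z\rangle+2Mf\le\tfrac12\langle z,\mathcal Sz\rangle+\tfrac1{2t}\|z\|_2^2+2Mf.$$

Hence $\frac d{ds}\|z\|_2^2+\langle z,\mathcal Sz\rangle\le\frac1{2t}\|z\|_2^2+4Mf$. Multiplying by $e^{-s/2t}$ and integrating from $z(0)=0$ yields $\int\langle z,\mathcal Sz\rangle\le4\sqrt e\,M\int f$. Also $\int\langle x',\mathcal Sx'\rangle\le M\int f$. The triangle inequality for $x=z+x'$ completes the proof, since $(2e^{1/4}+1)^2<13$. ∎

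Next we relate $\Sigma_\Psi(\rho)$ to $Q_\Psi(\sqrt\rho)$. We pass to classical distributions in the manner of Nussbaum and Szkoła [16], then compare their relative entropy with their Hellinger distance. A similar logarithmic loss appears when upgrading modified logarithmic Sobolev inequalities for Markov chains [17].

**Lemma 3.2.** *For a unital channel $\Psi$ in dimension $d$, every state $\rho$, and every $\delta\in(0,1)$,*

$$Q_\Psi(\sqrt\rho)\le\Sigma_\Psi(\rho)\le2\big(2+\ln(d^2/\delta)\big)Q_\Psi(\sqrt\rho)+\delta.$$

*Proof.* By continuity we may assume $\rho>0$, so that $\omega:=\Psi(\rho)>0$. Write $\rho=\sum_ip_ie_i$ and $\omega=\sum_jq_jf_j$ with rank-one spectral projections. The matrix $w_{ij}=\operatorname{tr}(f_j\Psi(e_i))$ is doubly stochastic, and $\sum_iw_{ij}p_i=q_j$. Therefore

$$\Sigma_\Psi(\rho)=\sum_{i,j}w_{ij}\big(p_i\ln(p_i/q_j)-p_i+q_j\big).$$

Set $a=\Psi(\sqrt\rho)$ and $b=\sqrt\omega$, and define

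$$\eta:=\sum_{i,j}w_{ij}(\sqrt{p_i}-\sqrt{q_j})^2=2-2\operatorname{tr}(ab)=Q_\Psi(\sqrt\rho)+\|a-b\|_2^2.$$

Kadison's inequality gives $a^2\le b^2$. Thus $0\le a\le b$ and $\operatorname{tr}(ab)\ge\operatorname{tr}(a^2)$, which shows that

$$Q_\Psi(\sqrt\rho)\le\eta\le2Q_\Psi(\sqrt\rho). \tag{6}$$

For $p,q>0$,

$$(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q\le\big(2+\ln_+(p/q)\big)(\sqrt p-\sqrt q)^2.$$

To check this, divide by $q$ and put $s=\sqrt{p/q}$. The lower bound follows from $\ln s\ge1-1/s$. The upper bound is Taylor's theorem at $s=1$, since $2s^2\ln s-s^2+1$ has second derivative $4+4\ln s$.

The lower bound gives $\eta\le\Sigma_\Psi(\rho)$. For the upper bound, take $R\ge1$. When $p>q$, we have $\ln(p/q)\le\ln R+p/(Rq)$ and $(\sqrt p-\sqrt q)^2\le p$. Hence

$$\Sigma_\Psi(\rho)\le(2+\ln R)\eta+\frac1R\sum_{i,j}w_{ij}\frac{p_i^2}{q_j}=(2+\ln R)\eta+\frac1R\operatorname{tr}\big(\Psi(\rho^2)\omega^{-1}\big).$$

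The channel $\Psi\otimes\mathrm{Id}^B$ has a representation with at most $d^2$ Kraus operators. Each such operator $T$ satisfies $T\rho T^\dagger\le\omega$, so

$$\operatorname{tr}(T\rho^2T^\dagger\omega^{-1})\le\|\rho^{1/2}T^\dagger\omega^{-1}T\rho^{1/2}\|_\infty=\|\omega^{-1/2}T\rho T^\dagger\omega^{-1/2}\|_\infty\le1.$$

Take $R=d^2/\delta$ and apply (6). ∎

### 3.1 Arbitrary Hamiltonians

From here on, $\Phi^t$ and $\Phi'^t$ are generated by $\mathcal L=i[H,\cdot]+\mathcal S$ and $\mathcal L'=i[H,\cdot]+\mathcal S'$, with $\mathcal S,\mathcal S'$ trace-symmetric.

**Theorem 3.3 (Technical Version of the Bounds in Theorem 1.1).** *Suppose that $K^{-1}\mathcal S\le\mathcal S'\le K\mathcal S$ with $K\ge1$. For all $t\ge0$, all $\rho$, and all $\delta\in(0,1)$,*

$$\Sigma_{\Phi^t}(\rho)\le26K\big(2+\ln(d^2/\delta)\big)\Sigma_{\Phi'^t}(\rho)+\delta.$$

*If $H$ is time-independent, then the two semigroups have the same projection $\mathcal E$, and $t_{\rm mix}(\mathcal L')\le74K\ln(4d)\,t_{\rm mix}(\mathcal L)$.*

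*Proof.* For the first claim, apply in turn the upper bound of Lemma 3.2, Lemma 3.1 with $\Gamma=0$, and the lower bound of Lemma 3.2. Applying Lemma 3.1 in both directions shows that $Q_{\Phi^t}$ and $Q_{\Phi'^t}$ vanish on the same space, so the projections agree.

Let $T=t_{\rm mix}(\mathcal L)$. The map $\Phi^{2T}(\mathrm{Id}-\mathcal E)$ has $1\to1$ norm at most $1/16$ on Hermitian operators, hence at most $1/8$ on all operators. Its $\infty\to\infty$ norm is at most $2$. By Riesz–Thorin interpolation, its $2\to2$ norm is at most $1/2$. Lemma 3.1 then gives $Q_{\Phi'^{2T}}(X)\ge\|X\|_2^2/(18K)$ whenever $\mathcal E(X)=0$. Iterating,

$$\|\Phi'^{2kT}(\mathrm{Id}-\mathcal E)\|_\Diamond\le d\,\|\Phi'^{2kT}(\mathrm{Id}-\mathcal E)\|_{2\to2}\le d\,e^{-k/(36K)}.$$

Take $k=\lceil36K\ln(4d)\rceil$. ∎

### 3.2 Lattice Hamiltonians

We will apply Lemmas 3.1 and 3.2 only inside blocks the size of a light cone. The first step is to show that a comparison of entropy productions passes to tensor products with the same factor. The proof uses a random erasure and the hybrid argument familiar from the theory of channel orders [18, 19].

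**Lemma 3.4.** *For $b=1,\dots,N$, let $\Psi_b,\Psi_b'$ be unital channels on the $b$th factor of a tensor product. Suppose that $\kappa\ge1$ and that $\Sigma_{\Psi_b}\le\kappa\Sigma_{\Psi'_b}+\delta$ on all states, with any auxiliary system. Then*

$$\Sigma_{\otimes_b\Psi_b}\le\kappa\,\Sigma_{\otimes_b\Psi'_b}+N\delta.$$

*Proof.* Write $\Psi_I=\prod_{b\in I}\Psi_b$, and likewise for $\Psi'$. Let $I$ contain each index independently with probability $1/\kappa$. By telescoping and (2),

$$\mathbb E\,\Sigma_{\Psi_I}(\rho)=\frac1\kappa\sum_b\mathbb E\,\Sigma_{\Psi_b}(\Psi_{I\cap[1,b)}\rho)\ge\frac1\kappa\sum_b\Sigma_{\Psi_b}(\Psi_{[1,b)}\rho)=\frac1\kappa\Sigma_{\otimes_b\Psi_b}(\rho).$$

Now put $s_b=\mathbb E\,S_{vn}(\Psi_{I\cap[1,b]}\Psi'_{(b,N]}\rho)$ and $\omega_b=\Psi_{I\cap[1,b)}\Psi'_{(b,N]}\rho$. Then

$$s_b-s_{b-1}=\mathbb E\big[\kappa^{-1}\Sigma_{\Psi_b}(\omega_b)-\Sigma_{\Psi'_b}(\omega_b)\big]\le\delta/\kappa.$$

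Summing gives $\mathbb E\,\Sigma_{\Psi_I}(\rho)\le\Sigma_{\otimes_b\Psi_b'}(\rho)+N\delta/\kappa$. Combine the two estimates. ∎

The lattice evolution is not a tensor product. To reduce to that case, we represent the noise by random kicks and reveal the kicks outside well-separated blocks.

Fix $\rho$, $t>0$, and an integer $m\ge1$. Let $G$ be a lattice Hamiltonian of strength $J$, and let $\mathcal T=\sum_x\mathcal T_x$ be a sum of single-site, trace-symmetric dissipators. Evolve under $G$ for time $t$. At each time $kt/m$, for $1\le k\le m$, kick every site $x$ by an independent unitary drawn from a fixed finite mixture representing $e^{-t\mathcal T_x/m}$.

Let $W_x$ be the list of kicks at $x$, let $U_W$ be the resulting kicked evolution, and let $\rho_W=U_W\rho U_W^\dagger$. Writing $\mathbb E_A$ for the average over $(W_x)_{x\in A}$, define

$$\chi_{G,\mathcal T}(A):=\mathbb E\,S_{vn}(\mathbb E_A\rho_W)-S_{vn}(\rho).$$

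This is the entropy produced by the noise in $A$ when all other kicks are known. By Trotter's formula,

$$\chi_{H,\mathcal S}(\Lambda)\to\Sigma_{\Phi^t}(\rho),\qquad\chi_{H,\mathcal S'}(\Lambda)\to\Sigma_{\Phi'^t}(\rho)\qquad(m\to\infty). \tag{7}$$

All estimates below are uniform in $m$.

**Lemma 3.5.** *For disjoint $A_1,A_2\subset\Lambda$, the function $\chi=\chi_{G,\mathcal T}$ satisfies*

$$\chi(A_1)\le\chi(A_1\cup A_2)\le\chi(A_1)+\chi(A_2).$$

*Proof.* We have

$$\chi(A_1\cup A_2)-\chi(A_1)=\mathbb E\,D(\mathbb E_{A_1}\rho_W\,\|\,\mathbb E_{A_1}\mathbb E_{A_2}\rho_W).$$

This is non-negative. By joint convexity, it is at most $\mathbb E\,D(\rho_W\|\mathbb E_{A_2}\rho_W)=\chi(A_2)$. ∎

Deleting distant interactions can change the output state greatly, but it barely changes $\chi(A)$. The proof cuts a unitary evolution as in [20].

**Lemma 3.6.** *There is a constant $C_1$ with the following property. Let $r\ge C_1(1+Jt)$ be an integer, and obtain $\hat G$ from $G$ by deleting any set of terms $h_y$ with $\operatorname{dist}(y,A)>r$. Then*

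$$|\chi_{G,\mathcal T}(A)-\chi_{\hat G,\mathcal T}(A)|\le ne^{-r/4}.$$

*Proof.* It suffices to show that deleting one term $h_y$ costs at most $e^{-r/4}$. Let $\hat U_W(t,s)$ be the kicked evolution under $\hat G$ from time $s$ to time $t$, and let $\hat\rho_W$ be the corresponding output at time $t$. The unitary

$$Z_W(s)=\hat U_W(t,s)\,U_W(s,0)\,\hat U_W(t,0)^\dagger$$

is continuous across kicks. It satisfies $\rho_W=Z_W(t)\hat\rho_WZ_W(t)^\dagger$ and

$$\tfrac d{ds}Z_W(s)=-i\,\hat U_W(t,s)h_y(s)\hat U_W(t,s)^\dagger\,Z_W(s),\qquad Z_W(0)=1.$$

For $j\ge r$, let $Z_W^{(j)}$ be the solution at time $t$ when $\hat U_W$ is replaced by its truncation $\hat U^{(j)}_W$ from (5). This unitary is supported in the ball of radius $j$ about $y$, and it depends only on the kicks in that ball. By (5) and Duhamel's formula, for $C_1$ large enough,

$$\|Z_W^{(j+1)}-Z_W^{(j)}\|_\infty\le2CJt\,e^{CJt-j}\le e^{-3j/4}.$$

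Fix the kicks outside $A$, and put $\omega_j=\mathbb E_A[Z_W^{(j)}\hat\rho_WZ_W^{(j)\dagger}]$. The ball of radius $r$ misses $A$, so $\omega_r$ is unitarily equivalent to $\mathbb E_A\hat\rho_W$. For large $j$, we have $\omega_j=\mathbb E_A\rho_W$.

The states $\omega_j$ and $\omega_{j+1}$ have trace distance at most $e^{-3j/4}$. They also have the same marginal on the complement of the ball of radius $j+1$, including $B$. Applying (3) with that ball as the system,

$$|S_{vn}(\mathbb E_A\rho_W)-S_{vn}(\mathbb E_A\hat\rho_W)|\le\sum_{j\ge r}2\big(1+(2j+3)^\nu\ln d_0\big)e^{-3j/8}\le e^{-r/4},$$

again for $C_1$ large enough. Average over the remaining kicks. ∎

**Theorem 3.7 (Technical Version of Theorem 1.2).** *Let $H$ be a lattice Hamiltonian of strength $J$. Let $\mathcal S=\sum_x\mathcal S_x$ and $\mathcal S'=\sum_x\mathcal S'_x$ be sums of single-site, trace-symmetric dissipators. Suppose that for some $K\ge1$ and $g\ge0$,*

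$$\mathcal S_x\le K\mathcal S'_x,\qquad\mathcal S'_x\le K\mathcal S_x+g\,\mathrm{Id}\qquad\text{for all }x.$$

*For $t\ge0$ and $\epsilon\in(0,1)$, put $V=(1+Jt+\ln(1/\epsilon))^\nu$. Then every input $\rho$ satisfies*

$$\Sigma_{\Phi^t}(\rho)\le CV(K+gtV)\big(\Sigma_{\Phi'^t}(\rho)+\epsilon n\big). \tag{8}$$

Taking $g=0$ covers changes of existing rates, which may vary from site to site. Taking $g>0$ also allows new noise, including noise on sites that had none.

*Proof.* Assume $t>0$. Let $r=\lceil C_1(1+Jt)+4\ln(1/\epsilon)\rceil$ and $\ell=r+\lceil r_0\rceil$, so that each use of Lemma 3.6 costs at most $\epsilon n$. Tile $\mathbb Z^\nu$ by cubes of side $4\ell$, and give the cubes $2^\nu$ colors according to the parities of their coordinates.

Fix a color. Let $A$ be the set of sites of that color, and let $A^+$ be its $\ell$-neighborhood in $\Lambda$. The $2\ell$-neighborhoods of the cubes of that color are disjoint. Call them *blocks*. Each has at most $v=(8\ell)^\nu\le CV$ sites. Define

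$$G=\sum_{\operatorname{dist}(y,A)\le r}h_y,\qquad G^+=\sum_{\operatorname{dist}(y,A^+)\le r}h_y,\qquad\mathcal T=\sum_{x\in A^+}\mathcal S_x+\sum_{x\notin A^+}\mathcal S_x'.$$

Then $G$ is supported in $A^+$, and each term of $G^+$ is supported in a single block.

First we change the noise outside $A^+$. Under $G$, the kicks outside $A^+$ only apply a known unitary to decoupled sites. Hence $\chi_{G,\mathcal S}(A)=\chi_{G,\mathcal T}(A)$. Using Lemma 3.6 twice and then Lemma 3.5,

$$\chi_{H,\mathcal S}(A)\le\chi_{G,\mathcal T}(A)+\epsilon n\le\chi_{G^+,\mathcal T}(A)+2\epsilon n\le\chi_{G^+,\mathcal T}(A^+)+2\epsilon n. \tag{9}$$

Next we change the noise inside $A^+$. Condition on the kicks outside $A^+$, which have the same law for $\mathcal T$ and $\mathcal S'$, and average over those inside. Under $G^+$, each of the two resulting channels is a tensor product over blocks, times a unitary on the remaining sites.

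On a block $b$, the two factors alternate common unitaries with dissipation by $\sum_{x\in A^+\cap b}\mathcal S_x$ or by $\sum_{x\in A^+\cap b}\mathcal S'_x$, for total time $t$. Lemma 3.1 applies with $\Gamma=gv$. Together with Lemma 3.2, it verifies the hypothesis of Lemma 3.4 with $\delta=\epsilon$ and

$$\kappa=26(K+gtv)\big(2+2v\ln d_0+\ln(1/\epsilon)\big)\le CV(K+gtV).$$

There are at most $n$ non-empty blocks. Applying Lemma 3.4 and averaging over the conditioned kicks,

$$\chi_{G^+,\mathcal T}(A^+)\le\kappa\,\chi_{G^+,\mathcal S'}(A^+)+\epsilon n. \tag{10}$$

Finally, Lemmas 3.6 and 3.5 restore the full Hamiltonian and the full noise:

$$\chi_{G^+,\mathcal S'}(A^+)\le\chi_{H,\mathcal S'}(A^+)+\epsilon n\le\chi_{H,\mathcal S'}(\Lambda)+\epsilon n. \tag{11}$$

Combine (9)–(11), and sum over colors using Lemma 3.5. This gives

$$\chi_{H,\mathcal S}(\Lambda)\le2^\nu(\kappa+3)\big(\chi_{H,\mathcal S'}(\Lambda)+\epsilon n\big).$$

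Let $m\to\infty$ and use (7). ∎

### 3.3 Rapid Mixing at Every Noise Strength

**Corollary 3.8 (Technical Version of Corollary 1.3).** *In Theorem 3.7, let $H$ be time-independent, and suppose that $\mathcal L$ and $\mathcal L'$ have the same projection $\mathcal E$. The latter is automatic if $g=0$ or if $\mathcal L$ mixes to complete mixture. Put*

$$T=t_{\rm mix}(\mathcal L),\qquad\lambda=\ln\big(nK(2+gT)\big),\qquad\mu=(1+JT)\lambda.$$

*Then*

$$t_{\rm mix}(\mathcal L')\le C\lambda^2\mu^\nu\big(K+g\lambda T\mu^\nu\big)\,T.$$

*In particular, if $g=0$, then $t_{\rm mix}(\mathcal L')\le CK\,T(1+JT)^\nu\ln^{\nu+2}(2nK)$.*

*Proof.* By Lemma 3.1, the decoherence-free algebra of $\mathcal L'$ is contained in that of $\mathcal L$, with equality if $g=0$. This proves the assertion about $\mathcal E$.

Let $t=kT$, where $k\le C\lambda$ is an integer with $2(1+n\ln d_0)2^{-k}\le1/128$. Submultiplicativity and (3) give $F(\Phi^t(\rho))\le1/128$ for all $\rho$.

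Apply Theorem 3.7 with $\epsilon=e^{-a\mu}$ and $a\ge1$. The prefactor $\kappa\ge1$ in (8) then satisfies

$$\kappa\le Ca^{2\nu}\mu^\nu(K+g\lambda T\mu^\nu),\qquad\kappa n\epsilon\le Ca^{2\nu}\mu^{2\nu+1}e^{(1-a)\mu}.$$

Since $\mu\ge1$, a sufficiently large constant $a$ makes the last quantity at most $1/128$. By (4) and (8),

$$F(\rho)-\tfrac1{128}\le\kappa\big(F(\rho)-F(\Phi'^t(\rho))\big)+\tfrac1{128}.$$

Equivalently,

$$F(\Phi'^t(\rho))-\tfrac1{64}\le(1-1/\kappa)\big(F(\rho)-\tfrac1{64}\big).$$

Initially $F\le2n\ln d_0$. After $\lceil\kappa\ln(128n\ln d_0)\rceil\le C\kappa\lambda$ iterations, $F\le1/32$. Pinsker's inequality then bounds the trace norm by $1/4$, so $t_{\rm mix}(\mathcal L')\le C\kappa\lambda t$. ∎

**Remark 3.9.** The same iteration transfers finite-timescale entropy decay of the kind proved in [1, Theorem 1.2]. In the setting of Corollary 3.8, suppose that $\Phi^t$ halves $F$ on every state. With $\kappa$ the prefactor in (8),

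$$\frac{F(\Phi'^{kt}(\rho))}n\le\Big(1-\frac1{2\kappa}\Big)^k\frac{F(\rho)}n+2\kappa\epsilon.$$

Here $\kappa\epsilon\to0$ as $\epsilon\to0$. A size-independent half-life at one noise strength thus gives size-independent decay at any other fixed strength, down to any prescribed relative entropy per site.

## 4 Examples and Applications

In this section, $\mathcal S_Z=\frac14\sum_j[Z_j,[Z_j,\cdot]]$ denotes independent dephasing of the noisy qubits.

**Counterexample 4.1 (A Gain of Order $Kn$).** *For every integer $N\ge1000$, there are a Hamiltonian $H$ on $n=80N$ qubits and an $\Omega>0$ such that $\mathcal L_\gamma=i[H,\cdot]+\gamma\Omega^2\mathcal S_Z$ mixes to complete mixture, and*

$$t_{\rm mix}(\mathcal L_1)\le300,\qquad t_{\rm mix}(\mathcal L_K)\ge KN/64\quad\text{for all }K\ge2.$$

Dephasing suppresses a resonant transition, but it can assist a detuned one [21]. We make two such transitions compete, so that the noise strength determines the sign of a drift.

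*Construction.* Let $m=40N$, and write basis strings as $x=(u,v)\in\{0,1\}^m\times\{0,1\}^m$. Let $k=|u|$ and $l=|v|$ be the Hamming weights, and let $j=l-k$. The *trap* is $\mathbb T=\{k\le l<N\}$. By Hoeffding's inequality, its uniform measure is at most $e^{-m/3}$.

For a hypercube edge $e=\{x,y\}$, put $j(e)=\min\{j(x),j(y)\}$. With $M$ large, define

$$w_e=\begin{cases}M&\text{if }e\text{ has no end in }\mathbb T,\\ 2^{j(e)}&\text{if }e\text{ has an end in }\mathbb T\text{ and }j(e)\ge0,\\ 0&\text{otherwise.}\end{cases}$$

Let $h_{xy}=\sqrt{9w_e/2m}$ if $e$ flips a bit of $u$, and let $h_{xy}=\sqrt{w_e/2m}$ if it flips a bit of $v$. All other entries of $h$ vanish. With $\hat k$ the diagonal operator that counts $|u|$, set

$$H=\sqrt8\,\Omega^2\hat k+\Omega h.$$

As $\Omega\to\infty$, Lemma A.1 shows that the dynamics approach a classical Markov chain. It crosses $u$-edges at rate $aw_e/m$ and $v$-edges at rate $bw_e/m$, where

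$$a=\frac{9\gamma}{\gamma^2+8},\qquad b=\frac1\gamma. \tag{12}$$

The uniform distribution is stationary. Inside the trap, $j$ rises and falls at the respective rates

$$r_+=2^j\Big(b\big(1-\tfrac lm\big)+a\tfrac km\Big),\qquad r_-=2^{j-1}\Big(a\big(1-\tfrac km\big)+b\tfrac lm\Big)\mathbf 1_{j\ge1},$$

with $k/m,\,l/m\le1/40$. The chain can leave the trap only by reaching $l=N$.

*Fast mixing at $\gamma=1$.* Here $a=b=1$. On $\mathbb T$, the drift of $(2/3)^j$ is

$$(2/3)^j\Big(-\frac{r_+}3+\frac{r_-}2\Big)\le(4/3)^j\Big(-\frac{39}{120}+\frac{41}{160}\Big)\le-\frac1{15}.$$

Since $(2/3)^j\in[0,1]$ up to and including the exit time, the expected exit time is at most $15$.

The complement of $\mathbb T$ is connected: from any of its points, raise all bits of $u$ and then all bits of $v$. A chain started there enters $\mathbb T$ before time $M^{-1/2}$ with probability tending to zero as $M\to\infty$. Its law at that time therefore tends to the uniform law on the complement.

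Distance to stationarity is non-increasing. By the strong Markov property, the total variation distance at time $299$ is thus at most $15/298+e^{-m/3}+o(1)$ from every initial state. Fix $M$ so that this is at most $1/10$.

*Slow mixing at $\gamma=K\ge2$.* Now $3\le a/b\le9$. For $j\ge1$,

$$\frac{r_+}{r_-}\le\frac{2(1/3+1/40)}{39/40}<\frac34.$$

A jump from $j\ge1$ therefore changes $j$ by at most $-1/7$ in conditional mean, while a jump from $j=0$ raises it by one.

Start from the all-zero string. The first $N$ jumps all start inside $\mathbb T$. Let $N_0$ count those that start at $j=0$. After $N$ jumps,

$$0\le j\le Y+N_0-(N-N_0)/7,$$

where $Y$ is a centered martingale sum of variance at most $N$. By Chebyshev's inequality, $Y\le N/14$, and hence $N_0\ge N/16$, except with probability $196/N$.

At $j=0$, the total jump rate is at most $b+a/40\le2/K$. Given the sequence of visited states, the holding times are independent exponentials. Chebyshev's inequality shows that at least $N/16$ holding times, each of mean at least $K/2$, have total greater than $KN/64$ except with probability $64/N$. So at time $KN/64$, the chain is still in $\mathbb T$ with probability at least $1-260/N>0.7$.

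*Return to the QMS.* Choose $\Omega$ so large that both errors in Lemma A.1 are at most $1/100$, the first uniformly for $\gamma\ge1$ and $t\le\gamma N$. At $\gamma=1$, evolve first for time $\Omega^{-3/2}\le1$ to remove coherences. At time $300$, the channel is then within diamond norm $0.22$ of complete depolarization. By Theorem 3.3, every $\mathcal L_\gamma$ with $\gamma>0$ has the same limit. At $\gamma=K$ and time $KN/64$, the all-zero input is still at trace norm distance greater than $1$ from complete mixture. ∎

**Example 4.2 (The Light Cone Volume is Needed).** Take a cube of $n$ sites in $\mathbb Z^\nu$. Each site holds one noiseless qubit and one qubit dephased by $\gamma\mathcal S_Z$, with $\gamma\in\{1,2\}$. All qubits start in $|0\rangle$.

A *pulse* applies the Hamiltonian $X$ to a noisy qubit for a small fixed time $s$. It leaves that qubit with entropy $\sigma_\gamma>0$ and excited population $p_\gamma=s^2-\gamma s^3/3+O(s^4)$, so $p_1>p_2$. Run the following protocol.

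1. Pulse $m$ adjacent noisy qubits, called sensors, where $m$ is a large multiple of $\ln n$.
2. Run a reversible circuit on the noiseless qubits, using the sensors only as controls. It decides whether more than $m(p_1+p_2)/2$ sensors are excited and copies the answer to every site.
3. At every other site, pulse the noisy qubit if the answer is yes.

This is a time-dependent lattice Hamiltonian of bounded strength and range, of duration $t=\Theta(n^{1/\nu})$. Pinching the sensors in the computational basis commutes with everything after step 1, and it raises the entropy by at most $m\ln2$. If $P_\gamma$ is the probability of the answer yes, then

$$\big|\Sigma_{\Phi^t_\gamma}(\rho)-P_\gamma(n-m)\sigma_\gamma\big|\le m\ln2.$$

Hoeffding's inequality gives $P_1\ge1/2$ and $P_2\le1/n$. Hence

$$\Sigma_{\Phi_1^t}(\rho)=\Theta(t^\nu),\qquad\Sigma_{\Phi_2^t}(\rho)=O(\ln t).$$

With $K=2$ and $\epsilon=1/n$, Theorem 1.2 is therefore sharp up to a factor $\ln t$.

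## 5 Conclusions and Further Open Problems

For trace-symmetric noise, the gain from self-restriction can exceed the Zeno factor $K$, because a system can sense the noise strength and respond to it. Without locality, this can extend the mixing time by a further factor of order $\ln d$, and by no more. On a lattice with single-site noise, the further gain in entropy production is bounded by the volume of a light cone, up to a small error per site. This suffices to preserve rapid mixing.

Three questions remain open. First, Example 4.2 concerns one input and a time-dependent Hamiltonian, and we have not shown that the power of $T$ in Corollary 3.8 is optimal. In particular, we do not know whether a mixing time $O(\ln n)$ always remains $O(\ln n)$. Second, our proof needs single-site noise for the pathwise bound (5), so it does not cover overlapping jump operators. Third, Remark 3.9 leaves an additive error. Removing it would show that a size-independent rate of complete relative entropy decay at one noise strength implies such a rate at every other.

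## Appendix A: The Strong Damping Limit, Uniformly in the Noise Strength

Second-order strong damping limits are standard [22, 23]. We include a proof because Counterexample 4.1 needs uniformity in $\gamma$. Let $\mathcal E_0$ be the pinching to the computational basis. Let $e^{-t\mathcal G_\gamma}$ be the Markov chain with rates given by (12), acting on diagonal matrices.

**Lemma A.1.** *Fix $N$ and $M$ in Counterexample 4.1. There is a constant $c_0$ such that for all $\Omega,\gamma\ge1$ and $t\ge0$,*

$$\|e^{-t\mathcal L_\gamma}\mathcal E_0-e^{-t\mathcal G_\gamma}\mathcal E_0\|_\Diamond\le\frac{c_0}\Omega\Big(1+\frac t{\gamma^2}\Big).$$

*Moreover, $\|\exp(-\Omega^{-3/2}\mathcal L_1)-\mathcal E_0\|_\Diamond\to0$ as $\Omega\to\infty$.*

*Proof.* Write $\mathcal L_\gamma=\Omega^2\mathcal M+\Omega\mathcal B$, where $\mathcal M=\gamma\mathcal S_Z+i\sqrt8[\hat k,\cdot]$ and $\mathcal B=i[h,\cdot]$. The map $\mathcal M$ multiplies $|x\rangle\langle y|$ by

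$$\gamma|x\oplus y|+i\sqrt8\,(k(x)-k(y)).$$

Let $\mathcal M^{-1}$ be its inverse on off-diagonal matrices, extended by zero on diagonal ones. Put $\mathcal N=\mathcal M^{-1}\mathcal B$, so that $\|\mathcal N\|_\Diamond=O(1/\gamma)$. For a diagonal matrix $p$, direct calculation gives

$$-(\mathcal B\mathcal Np)_{xx}=\sum_y\frac{2h_{xy}^2\,\gamma}{\gamma^2+8(k(x)-k(y))^2}\,(p_x-p_y).$$

These are the rates in (12), so $\mathcal G_\gamma=-\mathcal E_0\mathcal B\mathcal N\mathcal E_0$.

Define $\mathcal J=(\mathrm{Id}-\Omega^{-1}\mathcal N+\Omega^{-2}\mathcal N^2)\mathcal E_0$. Using $\mathcal M\mathcal E_0=0$, $\mathcal M\mathcal N=(\mathrm{Id}-\mathcal E_0)\mathcal B$, and $\mathcal E_0\mathcal B\mathcal E_0=0$, we find

$$\mathcal L_\gamma\mathcal J=\mathcal G_\gamma+\Omega^{-1}\mathcal B\mathcal N^2\mathcal E_0.$$

Hence $\mathcal L_\gamma\mathcal J-\mathcal J\mathcal G_\gamma=O(\Omega^{-1}\gamma^{-2})$ and $\mathcal J-\mathcal E_0=O(\Omega^{-1})$. Both $e^{-s\mathcal L_\gamma}$ and $e^{-s\mathcal G_\gamma}\mathcal E_0$ are channels, so Duhamel's formula proves the first claim.

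For the second, take $\gamma=1$ and $s=\Omega^{-3/2}$. Duhamel's formula gives

$$\|e^{-s\mathcal L_1}-e^{-s\Omega^2\mathcal M}\|_\Diamond\le\Omega^{-1/2}\|\mathcal B\|_\Diamond,$$

and $e^{-s\Omega^2\mathcal M}=e^{-\sqrt\Omega\,\mathcal M}\to\mathcal E_0$. ∎
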